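# Learning the Network of a Vector Autoregression from Fewer Observations than Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network informed vector autoregressions find groups of series first and estimate coefficients afterwards. We determine how long a sample the first step needs when the network is unobserved and its weights are arbitrary: dense, directed and of either sign. For every uniformly stable Gaussian vector autoregression of $N$ series, the Laplacian of the network of squared weights can be estimated up to a constant factor and an additive error of order $\sqrt{N\log N}/T$ from one trajectory of length $T$. Well-connected blocks are then recovered exactly, in polynomial time, from order $\sqrt{N\log N}$ observations. Both rates are minimax optimal, whereas the coefficients require order $N$ observations. Estimating the Laplacian to accuracy $\varepsilon$ takes $N^{1-\Theta(1/\log(1/\varepsilon))}$ observations. Edge direction alone causes a gap of this kind. With identity noise covariance, order $\sqrt{N\log N}$ observations give any fixed accuracy for undirected networks, while for directed networks the exponent of $N$ tends to one as $\varepsilon\to0$.

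## 1 Introduction

Large panels of time series are often observed for fewer periods than they have components. An unrestricted vector autoregression (VAR) cannot be fitted to such data. The NIRVAR method of Martin et al. (2024) treats the coefficient matrix $\Phi$ as the weighted adjacency matrix of an unobserved directed network. It finds the communities of that network from the sample covariance matrix, and then estimates coefficients only within communities. This raises a basic question: can the network be learned from a sample that is too short for learning the coefficients?

Existing guarantees for clustering dense network VARs need at least order $N$ observations, by which point the full VAR can be fitted. They also rely on a low-rank mean. The leading example has $d$ positive weights of order $1/d$ in each row, so the predictable share of the variance of a typical series is of order $1/d$. For this share to stay bounded away from zero as $d$ grows, the weights must be of order $d^{-1/2}$. Stability then forces mixed signs, since a non-negative matrix of this kind has spectral radius of order $\sqrt d$. The NIRVAR model allows such weights, but there may then be no low-rank signal to embed.

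This paper answers the question without assuming sparsity, low rank or a distribution for the weights. We give the edge from $j$ to $i$ the strength $\Phi_{ij}^2$ and estimate the Laplacian of the resulting graph. The table lists the sample lengths, up to constants.

| Task | Models | Sample length |
|---|---|---|
| Laplacian, up to a constant factor and additive error $\eta$ | all | $\sqrt{N\log N}/\eta$, optimal |
| Exact recovery of blocks with connectivity $\lambda$ | block-diagonal | $\sqrt{N\log N}/\lambda$, optimal |
| Laplacian, to accuracy $\varepsilon$ | all | $N^{1-\Theta(1/\log(1/\varepsilon))}$ |
| Laplacian, to accuracy $\varepsilon$ | undirected, identity noise | at most $\sqrt{N\log N}/\varepsilon^2$ |
| Laplacian, to accuracy $\varepsilon$ | directed, identity noise | exponent below 1, tending to 1 as $\varepsilon\to0$ |

The upper bounds rest on two facts. First, the quadratic form of the Laplacian is the squared norm of a commutator, so it obeys a product rule. This transfers the cut structure of $\Phi$ to two autocovariance matrices without any use of eigenvectors. Second, the entrywise product of two independent sample autocovariances concentrates in operator norm long before either factor does. The lower bounds for accuracy $\varepsilon$ come from a deconvolution inequality for Wishart noise.

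Section 2 gives background and Section 3 defines the model. Section 4 constructs the estimators, Section 5 states their properties and the lower bounds, and Section 6 discusses limitations. All proofs are in the supplementary material, which follows the references.

### 1.1 Related literature

Martin et al. (2024, Proposition 4.1) show that $\Phi$ and the covariance matrix share eigenvectors when $\Phi$ is symmetric and the noise is homoskedastic. They note that the argument fails without symmetry. The closest subsequent work is Martin et al. (2026), whose main results take $\Phi$ proportional to the adjacency matrix or normalised Laplacian of a stochastic block model (SBM). They prove consistency of covariance spectral clustering for $T\gtrsim N$ up to logarithms, and exact recovery for $T\gtrsim N^2\log^2N$.

Guðmundsson and Brownlees (2021) and Kim and Baek (2026) cluster an estimate of $\Phi$. Regularised estimates allow $T\ll N$ under sparsity (Basu and Michailidis, 2015). For other dynamics on unobserved graphs, see Schaub et al. (2020) and Chevallier and Ost (2024).

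Some scalar functionals can be estimated from independent samples much smaller than the dimension. Square-root sample sizes appear in covariance testing (Cai and Ma, 2013) and in estimating explained variance (Dicker, 2014; Verzelen and Gassiat, 2018). For the latter problem with unknown design covariance, Kong and Valiant (2018) obtain upper and lower bounds with exponent $1-1/\log(1/\varepsilon)$. We borrow polynomial approximation of the inverse covariance and moment matching from this literature. Our target is an entire $N\times N$ matrix, so that all cuts are controlled at once, and our data form one dependent trajectory.

Other ingredients are also known. Commutators are a standard tool for off-diagonal decay of inverses (Gröchenig and Klotz, 2010). Levina and Vershynin (2012) use Gaussian decoupling for the entrywise product of a sample covariance and a fixed mask. The difference of lags one and three, used below for undirected networks, appears in Chen et al. (2022). Our semidefinite program is that of Peng and Wei (2007), analysed for observed Laplacians by Ling and Strohmer (2020) and for variable clustering by Bunea et al. (2020).

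## 2 Background and notation

For a real $N\times N$ matrix $W$, define
$$\mathcal L(W)=\sum_{i,j}W_{ij}(e_i-e_j)(e_i-e_j)'=\operatorname{diag}\{(W+W')\mathbf 1\}-W-W'.$$

**Definition 2.1** (Laplacian of a weighted network). The Laplacian of $B\in\mathbb R^{N\times N}$ is $L_B=\mathcal L(B\odot B)$, where $\odot$ is the entrywise product.

With $D=\operatorname{diag}(x)$,
$$x'L_Bx=\sum_{i,j}B_{ij}^2(x_i-x_j)^2=\|DB-BD\|_F^2. \tag{1}$$
In particular, $0\preceq L_B\preceq4\|B\|^2I$. If $x$ is the indicator of a set, $x'L_\Phi x$ is the sum of squares of the coefficients lost by separating that set from its complement. This is the quantity that controls the bias of the NIRVAR forecast (Martin et al., 2024, Proposition 5.4). A two-sided comparison of Laplacians in the order $\preceq$ is a spectral approximation in the sense of Spielman and Teng (2011). It compares every cut and every eigenvalue.

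### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}(A'B)$.

For a partition $\mathcal C=\{\mathcal C_1,\dots,\mathcal C_K\}$ of $[N]$ with $K<N$, let $\mathbf 1_\ell$ be the indicator of $\mathcal C_\ell$ and put $P=\sum_\ell\mathbf 1_\ell\mathbf 1_\ell'/|\mathcal C_\ell|$. The matrix $B_{\rm off}$ is $B$ with its diagonal blocks set to zero. For symmetric $A$, let
$$\lambda_{\mathcal C}(A)=\min\{x'Ax:\|x\|=1,\ Px=0\},\qquad \omega(A)=\max_\ell\|A\mathbf 1_\ell\|_\infty .$$

Unless stated otherwise, positive constants $C,c$ depend only on $M$ and $\rho$ below, and $C_k$ may also depend on $k$. Throughout, $N$ is sufficiently large in terms of the fixed parameters.

## 3 Model

**Definition 3.1** (Uniformly stable VAR). Fix $M\ge2$ and $\rho\in(0,1)$. The class $\mathcal V$ consists of the pairs $(\Phi,\Sigma)$ such that
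$$\|\Phi^h\|\le M\rho^h\quad(h\ge0),\qquad M^{-1}I\preceq\Sigma\preceq MI.$$
We observe $X_1,\dots,X_T$ from the stationary solution of $X_t=\Phi X_{t-1}+\epsilon_t$, where the $\epsilon_t$ are independent $\mathcal N(0,\Sigma)$ vectors. The network Laplacian is $L=L_\Phi+L_\Sigma$.

The two terms record lagged and contemporaneous links, and $L=L_\Phi$ when $\Sigma$ is diagonal. The NIRVAR model has $\Phi=A\odot\tilde\Phi$, with $A$ drawn from an SBM. Definition 3.1 applies to it conditionally on $A$, and covers multiplex panels by stacking the layers.

Put $\Gamma_h=\mathbb E(X_{t+h}X_t')$ and $\Lambda=M^3/(1-\rho)^2$. Then $\Gamma_0=\sum_{j\ge0}\Phi^j\Sigma\Phi'^j\succeq M^{-1}I$, and $\Gamma_h=\Gamma_{-h}'=\Phi^h\Gamma_0$ for $h\ge0$. The moving average representation shows that every finite stretch of the process has covariance matrix at most $\Lambda I$.

**Remark 1.** The covariance matrix alone need not identify the blocks, even for undirected networks. Let $\Sigma=I$, and let $\Phi$ be block-diagonal with blocks $\rho H/\sqrt m$, where $H$ is a symmetric $m\times m$ Hadamard matrix. Every block is a clique and $\lambda_{\mathcal C}(L)=2\rho^2$, yet $\Gamma_0=(1-\rho^2)^{-1}I$.

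## 4 Estimation

### 4.1 Autocovariances and the network

One further lag removes the obstruction in Remark 1, together with the need for symmetry and homoskedasticity.

**Proposition 4.1.** *For every $(\Phi,\Sigma)\in\mathcal V$,*
$$C^{-1}L\preceq L_{\Gamma_0}+L_{\Gamma_1}\preceq CL .$$
*Moreover, $\|(\Gamma_h)_{\rm off}\|\le C(\|\Phi_{\rm off}\|+\|\Sigma_{\rm off}\|)$ for $h=0,1$ and every partition.*

### 4.2 Estimating the Laplacian

Given $J$, cut the sample into $2J$ consecutive segments of length $n+3=\lfloor T/(2J)\rfloor$ and keep every other one. If the $a$-th retained segment starts at time $s_a+1$, put
$$\hat\Gamma_h^{(a)}=\frac1n\sum_{t=s_a+1}^{s_a+n}X_{t+h}X_t',\qquad 0\le h\le3 .$$
The basic estimator uses $J=2$ and has no tuning parameter:
$$\hat L=\mathcal L\big(\hat\Gamma_0^{(1)}\odot\hat\Gamma_0^{(2)}+\hat\Gamma_1^{(1)}\odot\hat\Gamma_1^{(2)}\big).$$

If $\Phi=\Phi'$ and $\Sigma=\sigma^2I$, then $\Gamma_h=\sigma^2\Phi^h(I-\Phi^2)^{-1}$ for $h\ge0$. Hence $\Gamma_1-\Gamma_3=\sigma^2\Phi$, which suggests
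$$\hat L_{\rm sym}=\mathcal L\big\{(\hat\Gamma_1^{(1)}-\hat\Gamma_3^{(1)})\odot(\hat\Gamma_1^{(2)}-\hat\Gamma_3^{(2)})\big\}.$$

For high accuracy in general, we truncate a Neumann series for $\Phi=\Gamma_1\Gamma_0^{-1}$. Take $J=2k$ and set
$$\hat\Phi_k^{(1)}=\Lambda^{-1}\hat\Gamma_1^{(1)}\sum_{j=0}^{k-1}\ \prod_{a=2}^{j+1}\big(I-\Lambda^{-1}\hat\Gamma_0^{(a)}\big).$$
Define $\hat\Phi_k^{(2)}$ in the same way from segments $k+1,\dots,2k$, and let $\hat L_k=\mathcal L(\hat\Phi_k^{(1)}\odot\hat\Phi_k^{(2)})$.

### 4.3 Clustering

Given an estimated Laplacian $\tilde L$, we solve the semidefinite program
$$\text{minimise }\langle\tilde L,Z\rangle\quad\text{subject to}\quad Z\succeq0,\quad Z_{ij}\ge0,\quad Z\mathbf 1=\mathbf 1,\quad\operatorname{tr}Z=K. \tag{2}$$
We say that $\tilde L$ *recovers* $\mathcal C$ if $P$ is the unique solution. The non-zero entries of the solution then give the blocks.

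## 5 Asymptotic properties

### 5.1 Upper bounds

Write $\delta=\sqrt{N\log N}/T$.

**Theorem 5.1.** *Let $(\Phi,\Sigma)\in\mathcal V$ and $T\ge C\sqrt{N\log N}$. Each of the following holds with probability at least $1-N^{-3}$.*

*(a) The basic estimator satisfies*
$$C^{-1}L-C\delta I\preceq\hat L\preceq CL+C\delta I.$$

*(b) If $\Phi=\Phi'$, $\Sigma=\sigma^2I$ and $0<\varepsilon\le1$, then*
$$\pm(\sigma^{-4}\hat L_{\rm sym}-L_\Phi)\preceq\varepsilon L_\Phi+C\varepsilon^{-1}\delta I.$$

*(c) If $k\ge1$ and $T\ge C_k\sqrt{N\log N}$, then, for some $\theta=\theta(M,\rho)<1$,*
$$\pm(\hat L_k-L_\Phi)\preceq C\theta^kL+C_k(1+N/T)^{k-1}\delta I.$$

The next result places no restriction on the number or the sizes of the blocks.

**Theorem 5.2.** *Let $(\Phi,\Sigma)\in\mathcal V$, and let $\mathcal C$ be a partition with $\lambda=\lambda_{\mathcal C}(L)>0$. If*
$$\|\Phi_{\rm off}\|^2+\|\Sigma_{\rm off}\|^2\le c\lambda\qquad\text{and}\qquad T\ge C\sqrt{N\log N}/\lambda,$$
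*then $\hat L$ recovers $\mathcal C$ with probability at least $1-N^{-3}$.*

When $\Phi$ and $\Sigma$ are block-diagonal, $\lambda$ is the $(K+1)$-th smallest eigenvalue of $L$, that is, the least algebraic connectivity of a block. In this case $K$ need not be known. By Theorem 5.1(a), it is the number of eigenvalues of $\hat L$ not exceeding $C\delta$.

Parts (b) and (c) of Theorem 5.1 also handle communities that are joined by a large share of the edges.

**Corollary 5.3.** *Fix $\alpha>0$. Let $A$ be drawn from an SBM with communities of size at least $\alpha N$, with $p^{\rm(out)}\le(1-\alpha)p^{\rm(in)}$ and $Np^{\rm(in)}/\log N\to\infty$. Let $\Phi=A\odot\tilde\Phi$, where $|\tilde\Phi_{ij}|=w$ for $i\neq j$, the signs are arbitrary, and $w^2Np^{\rm(in)}\ge\alpha$. Suppose that $(\Phi,\Sigma)\in\mathcal V$ with probability tending to one.*

*Then, for some $k=k(\alpha,M,\rho)$, the estimator $\hat L_k$ recovers the communities with probability tending to one whenever $T\ge N^{1-1/(3k)}$. If $\Phi$ is symmetric and $\Sigma=\sigma^2I$, then $\hat L_{\rm sym}$ does so whenever $T\ge C(\alpha,M,\rho)\sqrt{N\log N}$.*

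The stability assumption holds, for example, for independent symmetric signs when $w^2Np^{\rm(in)}$ is a small constant (Bandeira and van Handel, 2016).

### 5.2 Lower bounds

The rates in Theorems 5.1(a) and 5.2 are optimal, including the logarithm.

**Theorem 5.4.** *(a) Let $0<\lambda\le c$ and $T\le c\sqrt{N\log N}/\lambda$. For every estimator of the partition there is $(\Phi,I)\in\mathcal V$, block-diagonal with two blocks and with $\lambda_{\mathcal C}(L)\ge\lambda$, for which the estimator fails with probability at least $1/2$.*

*(b) Let $\kappa\ge1$. If an estimator satisfies $\kappa^{-1}L-\eta I\preceq\tilde L\preceq\kappa L+\eta I$ with probability at least $1/2$ throughout $\mathcal V$, then $\eta\ge c\kappa^{-1}\min(1,\delta)$.*

**Remark 2.** Under the prior used to prove part (a), every estimator of the coefficients satisfies $\mathbb E\|\hat\Phi-\Phi\|_F^2\ge(1-5T/N)\,\mathbb E\|\Phi\|_F^2$. For fixed $\lambda$ and $\sqrt{N\log N}\ll T\ll N$, the blocks are therefore recovered exactly, while no estimator of $\Phi$ is asymptotically better than zero.

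We finally determine the cost of removing the constant factor in Theorem 5.1(a). For $\mathcal U\subseteq\mathcal V$, let $T^*(\varepsilon;\mathcal U)$ be the least $T$ for which some estimator satisfies $\|\tilde L-L_\Phi\|\le\varepsilon$ with probability at least $2/3$ throughout $\mathcal U$. Let $\mathcal V_{\rm dir}$ be the subclass with $\Sigma=I$, and $\mathcal V_{\rm sym}$ the subclass with $\Sigma=I$ and $\Phi=\Phi'$.

**Theorem 5.5.** *(a) For $0<\varepsilon\le c$ and all large $N$,*
$$N^{1-C/\log(1/\varepsilon)}\le T^*(\varepsilon;\mathcal V)\le N^{1-c/\log(1/\varepsilon)}.$$

*(b) For $0<\varepsilon\le1$, $\ T^*(\varepsilon;\mathcal V_{\rm sym})\le C\varepsilon^{-2}\sqrt{N\log N}$.*

*(c) For every $\gamma>0$ there is $\varepsilon>0$ such that $T^*(\varepsilon;\mathcal V_{\rm dir})\ge N^{1-\gamma}$ for all large $N$.*

The symmetry assumption in Martin et al. (2024, Proposition 4.1) thus marks a statistical boundary. It is not needed for learning the network up to a constant factor. For high accuracy, dropping it nearly squares the sample length, whatever estimator is used.

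## 6 Discussion

Finding groups before estimating coefficients is justified for arbitrary weights, provided that two autocovariance lags and squared entries are used. On the event in Theorem 5.2, the least-squares stage of NIRVAR is the same as if the blocks had been known. The sample then needs to be long compared with the largest block and with $\sqrt{N\log N}/\lambda$, and both can be far below $N$.

The results have limits. They assume Gaussian innovations and uniform stability, which excludes pervasive factors and unit roots. The constants are not optimised, and we report no numerical experiments. Optimality is in the worst case over $\mathcal V$. With positive weights of order $1/d$, the connectivity $\lambda$ is of order $1/d$, and for large $d$ methods that exploit the low-rank mean can need fewer observations. Finally, Theorem 5.5(c) shows that the exponent for $\mathcal V_{\rm dir}$ tends to one, but does not give its exact dependence on $\varepsilon$.

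## References

Bandeira, A. S. and van Handel, R. (2016) Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*, 44.

Basu, S. and Michailidis, G. (2015) Regularized estimation in sparse high-dimensional time series models. *Ann. Statist.*, 43.

Bunea, F., Giraud, C., Luo, X., Royer, M. and Verzelen, N. (2020) Model assisted variable clustering: minimax-optimal recovery and algorithms. *Ann. Statist.*, 48.

Cai, T. T. and Ma, Z. (2013) Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli*, 19.

Chen, Y., Wang, Z. and Shen, X. (2022) An unbiased symmetric matrix estimator for topology inference under partial observability. *IEEE Signal Process. Lett.*, 29.

Chevallier, J. and Ost, G. (2024) Community detection for binary graphical models in high dimension. arXiv:2411.15627.

Dicker, L. H. (2014) Variance estimation in high-dimensional linear models. *Biometrika*, 101.

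Faraut, J. and Korányi, A. (1994) *Analysis on Symmetric Cones*. Oxford University Press.

Gröchenig, K. and Klotz, A. (2010) Noncommutative approximation: inverse-closed subalgebras and off-diagonal decay of matrices. *Constr. Approx.*, 32.

Guðmundsson, G. S. and Brownlees, C. (2021) Detecting groups in large vector autoregressions. *J. Econometrics*, 225.

Kim, Y. and Baek, C. (2026) Latent community paths in VAR-type models via dynamic directed spectral co-clustering. arXiv:2604.12563.

Kong, W. and Valiant, G. (2018) Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Ledoux, M. (2001) *The Concentration of Measure Phenomenon*. American Mathematical Society.

Levina, E. and Vershynin, R. (2012) Partial estimation of covariance matrices. *Probab. Theory Related Fields*, 153.

Ling, S. and Strohmer, T. (2020) Certifying global optimality of graph cuts via semidefinite relaxation. *Found. Comput. Math.*, 20.

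Martin, B., Sanna Passino, F., Cucuringu, M. and Luati, A. (2024) NIRVAR: network informed restricted vector autoregression. arXiv:2407.13314.

Martin, B., Agterberg, J., Cucuringu, M., Luati, A. and Sanna Passino, F. (2026) Spectral clustering of network time series via the sample covariance matrix. arXiv:2608.02922.

Peng, J. and Wei, Y. (2007) Approximating K-means-type clustering via semidefinite programming. *SIAM J. Optim.*, 18.

Rudelson, M. (1999) Random vectors in the isotropic position. *J. Funct. Anal.*, 164.

Schaub, M. T., Segarra, S. and Tsitsiklis, J. N. (2020) Blind identification of stochastic block models from dynamical observations. *SIAM J. Math. Data Sci.*, 2.

Schramm, T. and Wein, A. S. (2022) Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 50.

Spielman, D. A. and Teng, S.-H. (2011) Spectral sparsification of graphs. *SIAM J. Comput.*, 40.

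Tropp, J. A. (2012) User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12.

Tsybakov, A. B. (2009) *Introduction to Nonparametric Estimation*. Springer.

Verzelen, N. and Gassiat, E. (2018) Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli*, 24.

# SUPPLEMENTARY MATERIAL

## S1 Theory: upper bounds

### S1.1 Proof of Proposition 4.1

For diagonal $D$, let $|B|_D$ be the norm of $DB-BD$, taken either in Frobenius norm or in operator norm. In both cases $|\cdot|_D$ is a seminorm, and
$$|B'|_D=|B|_D,\qquad|AB|_D\le|A|_D\|B\|+\|A\||B|_D,\qquad|B^{-1}|_D\le\|B^{-1}\|^2|B|_D. \tag{S.1}$$
Since $\Phi=\Gamma_1\Gamma_0^{-1}$ and $\Sigma=\Gamma_0-\Phi\Gamma_1'$, we obtain $|\Phi|_D+|\Sigma|_D\le C(|\Gamma_0|_D+|\Gamma_1|_D)$.

Conversely, $D\Phi^h-\Phi^hD=\sum_{i+j=h-1}\Phi^i(D\Phi-\Phi D)\Phi^j$, so $|\Phi^h|_D\le M^2h\rho^{h-1}|\Phi|_D$. Applying (S.1) to $\Gamma_0=\sum_h\Phi^h\Sigma\Phi'^h$ and $\Gamma_1=\Phi\Gamma_0$ gives
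$$|\Gamma_0|_D+|\Gamma_1|_D\le C(|\Phi|_D+|\Sigma|_D). \tag{S.2}$$
In Frobenius norm, these two bounds and (1) prove the first claim.

For the second claim, use the operator norm and let $D$ carry one independent random sign on each block. Then $B_{\rm off}=\mathbb E\{D(DB-BD)\}$, and $D$ commutes with $B-B_{\rm off}$. Hence $\|B_{\rm off}\|\le\max_D|B|_D\le2\|B_{\rm off}\|$, and (S.2) applies. ∎

### S1.2 A comparison norm for random matrices

Put $q=4\log N$, assume $n\ge\sqrt{N\log N}$, and write $\delta_n=\sqrt{N\log N}/n\le1$. For a random vector or matrix $Y$, let $\|Y\|_{L^q}=(\mathbb E\|Y\|^q)^{1/q}$. We use the following standard facts.

1. A random variable exceeds $e$ times its $L^q$ norm with probability at most $N^{-4}$. The maximum of $N^2$ variables has $L^q$ norm at most $\sqrt e$ times the largest of their norms.
2. If $Y$ is centred Gaussian with covariance at most $s^2I$, and $g$ is standard Gaussian, then $\|\nu(Y)\|_{L^q}\le s\|\nu(g)\|_{L^q}$ for every seminorm $\nu$. Indeed, $sg$ has the law of $Y$ plus an independent centred vector, and Jensen's inequality applies.
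3. An $a\times b$ standard Gaussian matrix has $L^q$ norm at most $C(\sqrt a+\sqrt b+\sqrt q)$.
4. For symmetric $N\times N$ matrices $A_i$ and independent standard Gaussian or Rademacher variables $\xi_i$, $\|\sum\xi_iA_i\|_{L^q}\le C\sqrt q\,\|\sum A_i^2\|^{1/2}$ (Tropp, 2012).

Let $G,H$ be independent $N\times n$ standard Gaussian matrices. For a random $N\times N$ matrix $F$, let $\tau(F)$ be the least constant such that
$$\|\nu(F)\|_{L^q}\le\tau(F)\,\|\nu(GH'/n)\|_{L^q}\quad\text{for every seminorm }\nu.$$

**Lemma S1.** *(i) The functional $\tau$ is subadditive, and $\tau(BF),\tau(FB)\le\|B\|\tau(F)$ for fixed $B$.*

*(ii) For independent $F_1,F_2$, $\ \tau(F_1F_2)\le C(1+N/n)^{1/2}\tau(F_1)\tau(F_2)$.*

*(iii) For $0\le h\le3$, $\ \tau(\hat\Gamma_h^{(a)}-\Gamma_h)\le2\Lambda$.*

*Proof.* (i) Subadditivity is Minkowski's inequality. For the rest, apply the definition to $\nu(B\,\cdot)$ or $\nu(\cdot\,B)$, and then Fact 2 to $BG$ or $B'H$.

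(ii) Condition on one factor at a time. At the cost $\tau(F_1)\tau(F_2)$, this replaces $F_1F_2$ by $G_1RH_2'/n^2$, where $R=H_1'G_2$ and the four Gaussian matrices are independent. Given $R$ and $H_2$, Fact 2 replaces $G_1R$ by $\|R\|G_1$. As $R$ is independent of $(G_1,H_2)$,
$$\tau(F_1F_2)\le\tau(F_1)\tau(F_2)\|R\|_{L^q}/n.$$
Given $G_2$, the matrix $R$ has the law of an $n\times n$ standard Gaussian matrix times $(G_2'G_2)^{1/2}$. Fact 3 gives $\|R\|_{L^q}\le C\sqrt n(\sqrt N+\sqrt n)$.

(iii) Write $\hat\Gamma_h^{(a)}=Q(Y,Y)$, where $Y$ is the segment and $Q(Y,\tilde Y)=n^{-1}\sum_tY_{t+h}\tilde Y_t'$. Let $\tilde Y$ be an independent copy of $Y$. Then $U=(Y+\tilde Y)/\sqrt2$ and $V=(Y-\tilde Y)/\sqrt2$ are also independent copies, and
$$Q(Y,Y)-Q(\tilde Y,\tilde Y)=Q(U,V)+Q(V,U).$$
Jensen's inequality gives $\|\nu(\hat\Gamma_h^{(a)}-\Gamma_h)\|_{L^q}\le2\|\nu\{Q(U,V)\}\|_{L^q}$. Apply Fact 2 to $U$ and then to $V$, with $s^2=\Lambda$. ∎

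### S1.3 Entrywise products

**Lemma S2.** *Fix a matrix $B$, a partition and $\varepsilon\in(0,1]$. Let $F_1,F_2$ be independent with $\tau(F_1),\tau(F_2)\le\tau$, and put $E=\mathcal L\{(B+F_1)\odot(B+F_2)\}-L_B$. With probability at least $1-6N^{-4}$,*
$$\pm E\preceq\varepsilon L_B+C\varepsilon^{-1}\tau^2\delta_nI,\qquad\omega(E)\le\varepsilon\|B_{\rm off}\|^2+C\varepsilon^{-1}\tau^2\delta_n .$$

*Proof.* We have $E=\mathcal L(B\odot F_1)+\mathcal L(B\odot F_2)+\mathcal L(F_1\odot F_2)$.

*The linear terms.* Let $G_0$ be an $N\times N$ standard Gaussian matrix. Given $H$, the covariance of $GH'$ is at most $\|H\|^2I$. Also $q\|H\|_{L^q}^2/n^2\le Cq(N+n)/n^2\le C\delta_n$. Therefore, for every seminorm $\nu$,
$$\|\nu(F_a)\|_{L^q}\le C\tau\sqrt{\delta_n/q}\;\|\nu(G_0)\|_{L^q}. \tag{S.3}$$
For $s>0$, let $Q=(L_B+sI)^{-1/2}$ and $u_{ij}=Q(e_i-e_j)$. Then $\|u_{ij}\|^2\le2/s$ and $\sum B_{ij}^2u_{ij}u_{ij}'\preceq I$. Fact 4 gives $\|Q\mathcal L(B\odot G_0)Q\|_{L^q}\le C\sqrt{q/s}$.

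Take $s$ to be a large multiple of $\tau^2\delta_n/\varepsilon^2$. By (S.3) and Fact 1,
$$\pm\mathcal L(B\odot F_a)\preceq\tfrac\varepsilon2(L_B+sI)$$
outside an event of probability $N^{-4}$.

Each coordinate of $\mathcal L(B\odot G_0)\mathbf 1_\ell$ involves only pairs in different blocks. It is centred Gaussian with variance at most $2\|B_{\rm off}\|^2$. By (S.3) and Fact 1,
$$\omega\{\mathcal L(B\odot F_a)\}\le C\tau\sqrt{\delta_n}\,\|B_{\rm off}\|\le\tfrac\varepsilon2\|B_{\rm off}\|^2+C\varepsilon^{-1}\tau^2\delta_n$$
outside an event of probability $N^{-4}$.

*The quadratic term.* Conditioning on one factor at a time replaces $F_1\odot F_2$ by $\tau^2W/n^2$, where
$$W_{ij}=(g_i'h_j)(\tilde g_i'\tilde h_j)=a_i'b_j,\qquad a_i=g_i\otimes\tilde g_i,\quad b_j=h_j\otimes\tilde h_j,$$
and all $g_i,\tilde g_i,h_j,\tilde h_j$ are independent standard Gaussian vectors in $\mathbb R^n$. By Fact 1 and the formula for $\mathcal L$, it suffices to prove
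$$\|(Wx)_i\|_{L^q}\le Cn\sqrt{Nq}\quad\text{for fixed }x\in\{0,1\}^N,\qquad\|W\|_{L^q}\le Cn\sqrt{Nq}. \tag{S.4}$$
The same bounds then hold for $W'$, which has the same law.

The variable $(Wx)_i$ has the law of $\|g_i\|\|\tilde g_i\|\sum_jx_j\xi_j\tilde\xi_j$, with independent standard normal $\xi_j,\tilde\xi_j$. By Bernstein's inequality, the sum has $L^q$ norm at most $C(\sqrt{Nq}+q)$. This proves the first bound.

For the second we use the argument of Rudelson (1999). Let $V$ have $N$ independent, identically distributed columns $v_j$. Symmetrisation, Fact 4 in the span of the columns, and the Cauchy–Schwarz inequality give
$$\|V\|_{L^q}^2\le N\|\mathbb Ev_1v_1'\|+C\sqrt q\,\|v_1\|_{L^q}\|V\|_{L^q}.$$
Consequently
$$\|V\|_{L^q}\le C\sqrt N\,\|\mathbb Ev_1v_1'\|^{1/2}+C\sqrt q\,\|v_1\|_{L^q}. \tag{S.5}$$
The matrix $A=(a_1,\dots,a_N)$ has isotropic columns with $\|a_1\|_{L^q}\le Cn$. Thus $\|A\|_{L^q}\le C(\sqrt N+n\sqrt q)$.

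Given $A$, the columns $A'b_j$ of $W$ are independent and identically distributed, with second moment $A'A$. Unconditionally, $\|A'b_1\|$ has the law of $\|h_1\|\|\tilde h_1\|(\sum_i\xi_i^2\tilde\xi_i^2)^{1/2}$. By Gaussian concentration, the last factor has conditional $L^q$ norm at most $\|\tilde\xi\|+C\sqrt q\,\|\tilde\xi\|_\infty$ given $\tilde\xi$. Hence $\|A'b_1\|_{L^q}\le Cn(\sqrt N+q)\le Cn\sqrt N$.

Applying (S.5) conditionally on $A$ and then integrating yields $\|W\|_{L^q}\le C(N+n\sqrt{Nq})$. Since $n\ge\sqrt N$, this proves (S.4). ∎

### S1.4 Proof of Theorem 5.1

We first reduce to independent segments. For $g\ge n$, the mutual information between $X_t$ and $X_{t+g}$ is
$$-\tfrac12\log\det\big(I-\Gamma_0^{-1/2}\Phi^g\Gamma_0\Phi'^g\Gamma_0^{-1/2}\big)\le CN\rho^{2n}.$$
By the chain rule and the Markov property, the Kullback–Leibler divergence between the joint law of the $J$ segments and the product of their marginals is at most $CJN\rho^{2n}$. Since $n\ge\sqrt N$, Pinsker's inequality bounds the total variation distance by $N^{-4}$. We may therefore treat the segments as independent.

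(a) Apply Lemma S2 to $B=\Gamma_0$ and to $B=\Gamma_1$, with $\varepsilon=1/2$ and $\tau=2\Lambda$. Then use Proposition 4.1.

(b) Apply Lemma S2 to $B=\Gamma_1-\Gamma_3=\sigma^2\Phi$, with $\tau=4\Lambda$.

(c) Let $R=I-\Gamma_0/\Lambda$, so that $0\preceq R\preceq\theta_0I$ with $\theta_0=1-1/(M\Lambda)$. Put $\theta=(1+\theta_0)/2$. Each $\hat\Phi_k^{(a)}$ has mean
$$\Phi_k=\Lambda^{-1}\Gamma_1\sum_{j<k}R^j=\Phi(I-R^k).$$
Thus $\|\Phi_k-\Phi\|\le C\theta^k$. With $D=\operatorname{diag}(x)$ and the Frobenius norm, (S.1) and (S.2) give
$$|\Phi R^k|_D\le\theta_0^k|\Phi|_D+Ck\theta_0^{k-1}|\Gamma_0|_D\le C\theta^k(x'Lx)^{1/2}.$$
Since $|\Phi|_D^2\le x'Lx$, identity (1) shows that $\pm(L_{\Phi_k}-L_\Phi)\preceq C\theta^kL$.

Now expand each factor of $\hat\Phi_k^{(a)}$ into its mean and its error. Then $\hat\Phi_k^{(a)}-\Phi_k$ is a sum of at most $k2^k$ products. Each consists of bounded fixed matrices and between one and $k$ independent errors. Lemma S1 gives
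$$\tau(\hat\Phi_k^{(a)}-\Phi_k)^2\le C_k(1+N/T)^{k-1}.$$
Lemma S2, with $B=\Phi_k$ and $\varepsilon=\theta^k$, completes the proof. ∎

### S1.5 Proof of Theorem 5.2 and Corollary 5.3

The following deterministic criterion is of the type used by Ling and Strohmer (2020) and Bunea et al. (2020).

**Lemma S3.** *Let $A=\tilde L-b(NI-\mathbf 1\mathbf 1')$ for some real $b$. If $\lambda_{\mathcal C}(A)>6\omega(A)$, then $\tilde L$ recovers $\mathcal C$.*

*Proof.* The quantity $\langle NI-\mathbf 1\mathbf 1',Z\rangle$ is constant on the feasible set of (2), so we may replace $\tilde L$ by $A$. For feasible $Z$, put $Q=I-P$ and $c_\ell=\mathbf 1_\ell'Z(\mathbf 1-\mathbf 1_\ell)\ge0$. The constraints imply
$$\|Z\mathbf 1_\ell-\mathbf 1_\ell\|_1=2c_\ell,\qquad t:=\operatorname{tr}(QZQ)=\sum_\ell c_\ell/|\mathcal C_\ell| .$$
Write
$$Z-P=QZQ+(ZP-P)+(PZ-P)-(PZP-P).$$
The first term has inner product at least $\lambda_{\mathcal C}(A)t$ with $A$. For the second,
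$$|\langle A,ZP-P\rangle|=\Big|\sum_\ell(A\mathbf 1_\ell)'(Z\mathbf 1_\ell-\mathbf 1_\ell)/|\mathcal C_\ell|\Big|\le2\omega(A)t.$$
The third term is the transpose of the second. The fourth obeys the same bound, because $\|PA\mathbf 1_\ell\|_\infty\le\omega(A)$. Hence $\langle A,Z-P\rangle\ge\{\lambda_{\mathcal C}(A)-6\omega(A)\}t$. Finally, $t=0$ forces $ZQ=0$ and $ZP=P$, so $Z=P$. ∎

*Proof of Theorem 5.2.* Since $\lambda\le\|L\|\le C$, the proof of Theorem 5.1(a) applies, and gives $\lambda_{\mathcal C}(\hat L)\ge\lambda/C-C\delta$. For every $B$ we have $\omega(L_B)\le2\|B_{\rm off}\|^2$. Lemma S2 and Proposition 4.1 therefore give, on the same event,
$$\omega(\hat L)\le C(\|\Phi_{\rm off}\|^2+\|\Sigma_{\rm off}\|^2)+C\delta .$$
Apply Lemma S3 with $b=0$. ∎

*Proof of Corollary 5.3.* Here $L_\Phi=w^2\mathcal L(A)$, and
$$\mathbb E\mathcal L(A)=2p^{\rm(out)}(NI-\mathbf 1\mathbf 1')+(p^{\rm(in)}-p^{\rm(out)})\,\mathcal L\Big(\sum_\ell\mathbf 1_\ell\mathbf 1_\ell'\Big).$$
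The last Laplacian has $\omega=0$ and $\lambda_{\mathcal C}\ge2\alpha N$. By the matrix and scalar Bernstein inequalities, both the norm and $\omega$ of $\mathcal L(A-\mathbb EA)$ are $O\{(Np^{\rm(in)}\log N)^{1/2}\}=o(Np^{\rm(in)})$ with probability tending to one. Thus $L_\Phi-2w^2p^{\rm(out)}(NI-\mathbf 1\mathbf 1')$ satisfies $\lambda_{\mathcal C}-6\omega\ge\alpha^3$.

Next, $L_{\Phi_k}-L_\Phi=\mathcal L\{(\Phi_k-\Phi)\odot(\Phi_k+\Phi)\}$. By the Cauchy–Schwarz inequality, this entrywise product has absolute row and column sums at most $C\theta^k$. Together with Lemma S2, this gives
$$\|\hat L_k-L_\Phi\|+6\omega(\hat L_k-L_\Phi)\le C\theta^k+C_k(1+N/T)^{k-1}\delta .$$
Choose $k$ so that the first term is below $\alpha^3/2$. For $T\ge N^{1-1/(3k)}$ the second is $O(N^{-1/6}\sqrt{\log N})$, and Lemma S3 applies.

In the symmetric case, Lemma S2 bounds the same expression for $\sigma^{-4}\hat L_{\rm sym}$ by $C(\varepsilon+\delta/\varepsilon)$. Take $\varepsilon=c\alpha^3$. ∎

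## S2 Theory: lower bounds

### S2.1 Proof of Theorem 5.4

Let $m=\lfloor N/4\rfloor$. Fix two disjoint sets $S_1,S_2$ of $m$ *sources*, and call the other nodes *sinks*. The sources are independent white noise series of unit variance. Each sink $i$ receives an independent uniform label $z_i\in\{1,2\}$. Let $0<g\le\rho/3$ satisfy $g^2T\le c_0\sqrt{N\log N}$, where $c_0$ is a small absolute constant.

(a) Take $\Sigma=I$. Give row $i$ of $\Phi$ independent $\mathcal N(0,g^2/m)$ entries on $S_{z_i}$, and zeros elsewhere. Then $\Phi^2=0$, and $\|\Phi\|\le3g$ with probability tending to one. On that event the model lies in $\mathcal V$.

Given the labels, $\mathbb EL$ is the Laplacian of two complete bipartite graphs with edge weight $g^2/m$. With probability tending to one, all four sides have size $\{1+o(1)\}m$, and the matrix Bernstein inequality gives $\|L-\mathbb EL\|=o(g^2)$. The algebraic connectivity of an unweighted complete bipartite graph of this size is the size of its smaller side. Hence $\lambda_{\mathcal C}(L)\ge g^2/2$. We take $g^2=2\lambda$.

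Reveal the sources at times $0,\dots,T$, and let $U_\ell\in\mathbb R^{m\times T}$ hold the values of $S_\ell$ at times $0,\dots,T-1$. Given the sources, the pairs formed by a sink's label and trajectory are independent. A sink with label $\ell$ has a trajectory with law $\mathcal N(0,V_\ell)$, where
$$V_\ell=I+(g^2/m)U_\ell'U_\ell\succeq I.$$
The Kullback–Leibler divergence between these two laws is at most their symmetrised divergence,
$$\tfrac12\operatorname{tr}\{V_2^{-1}(V_1-V_2)V_1^{-1}(V_1-V_2)\}\le\tfrac12\|V_1-V_2\|_F^2.$$
Moreover, $\mathbb E\|V_1-V_2\|_F^2=2g^4(T^2+T)/m\le Cc_0^2\log N$. For small $c_0$, the divergence is therefore at most $\frac12\log N$ with probability at least $3/4$.

On that event, each label has Bayes error at least $N^{-1/2}/4$ (Tsybakov, 2009, Theorem 2.2). All labels are thus estimated correctly with probability at most
$$\tfrac14+(1-N^{-1/2}/4)^{N/2}=\tfrac14+o(1).$$
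The partition determines the labels, and the prior gives probability $1-o(1)$ to the stated class. This proves (a).

For Remark 2, note that the component of row $i$ orthogonal to the $T$ columns of $U_{z_i}$ does not enter the data. It retains its prior distribution, in at least $m-T$ dimensions.

(b) Change the construction so that a sink with label 2 has a zero row and innovation variance $1+g^2$. Now $V_2=(1+g^2)I=\mathbb EV_1$, and the same argument shows that the labels cannot be recovered.

Take $g^2=c\min(1,\delta)$. With probability tending to one, $L_{ii}\ge g^2/2$ for every sink with label 1, while $L_{ii}=0$ for every sink with label 2. If $\eta<g^2/(4\kappa)$, comparing $\tilde L_{ii}$ with $g^2/(4\kappa)$ would recover all labels with probability at least $1/2-o(1)$. This is a contradiction. ∎

### S2.2 Deconvolution of Wishart noise

Let $d>2T$, and let $\mathbb D$ be the set of complex symmetric $T\times T$ matrices of operator norm less than one. Let $\Xi$ be random on $\mathbb D$, with density proportional to
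$$\det(I-\Xi^*\Xi)^{d/2-T-1}. \tag{S.6}$$
The next lemma bounds a total variation distance through a ratio of Laplace transforms, so that features common to the two laws cancel. The cumulant bound of Schramm and Wein (2022) exploits a related cancellation for Gaussian noise.

**Lemma S4.** *Let $Y_1,Y_2$ be random positive semi-definite $T\times T$ matrices. Let $W$ be an independent Wishart matrix with $d$ degrees of freedom and identity scale. Suppose that $\psi$ is bounded and holomorphic on $\mathbb D$, and that for every real $\Theta\succeq0$,*
$$\mathbb Ee^{-\operatorname{tr}\Theta Y_2}\big/\,\mathbb Ee^{-\operatorname{tr}\Theta Y_1}=\exp\psi\{2\Theta(I+2\Theta)^{-1}\}.$$
*Then $\operatorname{TV}(Y_1+W,Y_2+W)^2\le\mathbb E|e^{\psi(\Xi)}-1|^2$.*

*Proof.* The density of $W$ is $w(S)\propto(\det S)^{(d-T-1)/2}e^{-\operatorname{tr}S/2}$, with Laplace transform $\hat w(\Theta)=\det(I+2\Theta)^{-d/2}$.

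We use the Paley–Wiener theorem for the positive definite cone (Faraut and Korányi, 1994, Theorem XIII.1.1). For $d>2T$, it states that the Laplace transform is a constant multiple of an isometry from $L^2\{(\det S)^{-(d-T-1)/2}dS\}$ onto a space of holomorphic functions. That space consists of the functions on $\{Z=Z':\operatorname{Re}Z\succ0\}$ that are square integrable against $(\det\operatorname{Re}Z)^{d/2-T-1}$.

Applying the theorem to $f(S)e^{\operatorname{tr}S/4}$ gives
$$\int\frac{|f|^2}{w}=\text{const}\int|\hat f(Z-I/4)|^2(\det\operatorname{Re}Z)^{d/2-T-1}\,dZ.$$
Put $\Theta=Z-I/4$ and $\Xi=2\Theta(I+2\Theta)^{-1}=(4Z-I)(4Z+I)^{-1}$. This Cayley map is a bijection onto $\mathbb D$. Its real Jacobian is proportional to $|\det(4Z+I)|^{-2(T+1)}$, and
$$\det(I-\Xi^*\Xi)\propto\det(\operatorname{Re}Z)\,|\det(4Z+I)|^{-2}.$$
The measure $|\hat w(\Theta)|^2(\det\operatorname{Re}Z)^{d/2-T-1}dZ$ is therefore carried to a multiple of (S.6).

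It follows that every bounded holomorphic $\varphi$ on $\mathbb D$ corresponds to a function $f$ with $\hat f(\Theta)=\varphi(\Xi)\hat w(\Theta)$ and $\int|f|^2/w=\mathbb E|\varphi(\Xi)|^2$. The constant is fixed by the case $\varphi=1$.

Take $\varphi=e^\psi-1$. By uniqueness of Laplace transforms, the difference of the laws of $Y_2+W$ and $Y_1+W$ is the convolution of $f$ with the law of $Y_1$. Its total variation is at most $\int|f|\le(\int|f|^2/w)^{1/2}$. ∎

### S2.3 Matched models

Call two VARs in $\mathcal V$, of the same fixed dimension $r+1$, *$k$-matched* if two conditions hold.

1. In each model, the covariance matrix of every finite stretch has eigenvalues in $[1/2,3/2]$.
2. With $e$ the first coordinate vector, $e'\Gamma_{h_1}\cdots\Gamma_{h_j}e$ is the same in both models for all $j\le k$ and all $h_1,\dots,h_j\in\mathbb Z$.

The *degree* of a model is
$$e'L_\Phi e=e'(\Phi\Phi'+\Phi'\Phi)e-2(e'\Phi e)^2.$$
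To embed a model in dimension $N$, append $d=N-r-1$ independent white noise series of unit variance. Then apply a Haar orthogonal matrix to all coordinates but the first. This preserves the degree and membership of $\mathcal V$ or $\mathcal V_{\rm dir}$.

**Lemma S5.** *If two models are $k$-matched and $T=o(N^{k/(k+1)})$, the total variation distance between the laws of their embedded trajectories tends to zero.*

*Proof.* Constants here may depend on $k$ and $r$. We may assume $T\to\infty$. Let $y\in\mathbb R^T$ be the trajectory of the first coordinate, and $U\in\mathbb R^{r\times T}$ that of the other $r$ coordinates. The law of $y$ is the same in both models, and $\|y\|^2\le2T$ with probability tending to one. Fix such a $y$. Because of the Haar rotation, a sufficient statistic for the remaining data is the Gram matrix $U'U+W$, with $W$ as in Lemma S4.

*The Laplace transform.* Regard $U$ as a vector in $\mathbb R^r\otimes\mathbb R^T$, and put $V=\operatorname{cov}(y)$ and $B=\operatorname{cov}(U,y)$. Given $y$, we have $U\sim\mathcal N(\mu,I+\Delta)$, where
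$$\mu=BV^{-1}y,\qquad\Delta=\operatorname{cov}(U)-I-BV^{-1}B'.$$
Condition 1 gives $\|\mu\|^2\le CT$. It also gives $\|\Delta\|\le1/2$, since $I+\Delta$ is a Schur complement.

Write $\Xi=2\Theta(I+2\Theta)^{-1}$ and $\Xi_r=I_r\otimes\Xi$. The Gaussian integral is
$$\mathbb E(e^{-\operatorname{tr}\Theta U'U}\mid y)=\det(I+2\Theta)^{-r/2}\exp\Big\{-\tfrac12\operatorname{tr}\log(I+\Delta\Xi_r)-\tfrac12\sum_{j\ge0}\mu'\Xi_r(-\Delta\Xi_r)^j\mu\Big\}.$$
Let $\psi$ be the difference between the two models' expressions in braces. It is holomorphic on $\mathbb D$, vanishes at zero, and satisfies $|\psi|\le C_1T$.

*Cancellation.* The matrices $B$ and $\operatorname{cov}(U)$ are sums over $h$ of blocks of $\Gamma_h$ tensored with time shifts. Substitute them into the $j$-th term of the series. That term depends on the model only through $V$ and through scalars
$$e'\Gamma_{h_1}(I-ee')\Gamma_{h_2}\cdots(I-ee')\Gamma_{h_i}e,\qquad i\le j+2.$$
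For $j\le k-2$ these scalars agree, by condition 2. Only terms with $j\ge k-1$ survive in $\psi$.

On $\{\|\Xi\|\le t\}$, the $j$-th term has Lipschitz constant at most $(j+1)(t/2)^j\|\mu\|^2$ in Frobenius norm. The trace term has Lipschitz constant at most $r\sqrt T$. On this set, $\psi$ therefore has Lipschitz constant at most $C(\sqrt T+Tt^{k-1})$.

*Concentration.* The negative logarithm of (S.6) is $(d/2-T-1)\sum_{j\ge1}\operatorname{tr}\{(\Xi^*\Xi)^j\}/j$. Each summand is convex, and the first is $\|\Xi\|_F^2$. The Hessian is thus at least $N/2$. Every real 1-Lipschitz function $F$ consequently satisfies
$$\mathbb P(|F-\mathbb EF|>u)\le2e^{-Nu^2/4},$$
and this remains true after conditioning on a convex set (Ledoux, 2001, Chapter 2).

The law of $\Xi$ is invariant under multiplication by complex numbers of modulus one, so linear functions have mean zero. A net argument gives $\mathbb P(\|\Xi\|>t)\le2\cdot9^{4T}e^{-Nt^2/16}$. Choose $t=C_2\sqrt{T/N}$, with $C_2$ so large that this probability is at most $e^{-3C_1T}$. The event $\{\|\Xi\|>t\}$ then contributes $o(1)$ to $\mathbb E|e^\psi-1|^2$.

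Conditionally on $\{\|\Xi\|\le t\}$, the same invariance and the mean value property show that $\psi$ has mean $\psi(0)=0$. Its real and imaginary parts are sub-Gaussian, with variance parameter
$$O\{(T+T^2t^{2k-2})/N\}=O(T/N+T^{k+1}/N^k)=o(1).$$
Hence $\mathbb E|e^\psi-1|^2\to0$, uniformly over $\|y\|^2\le2T$. Lemma S4 completes the proof. ∎

If the degrees of two $k$-matched models differ by more than $2\varepsilon$, an estimator with accuracy $\varepsilon$ and confidence $2/3$ would force a total variation distance of at least $1/3$. By Lemma S5,
$$T^*(\varepsilon;\mathcal U)\ge N^{1-1/k}\quad\text{for all large }N, \tag{S.7}$$
for every class $\mathcal U$ that contains the embedded models.

### S2.4 Proof of Theorem 5.5

*Upper bounds.* Recall that $\|L\|\le C$. Part (b) follows from Theorem 5.1(b). For the upper bound in (a), use Theorem 5.1(c) with $k=\lceil C\log(1/\varepsilon)\rceil$ and $T=\lceil N^{1-1/(3k)}\rceil$.

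*Lower bound in (a).* Index the coordinates by $0,\dots,k+1$, so that $e=e_0$. Let $S=I-A/8$, where $A$ is the adjacency matrix of the path $1,\dots,k+1$. In the second model, delete the last edge of the path. With $b=\rho/4$, set
$$\beta=bS^{-1}e_1,\qquad\Phi=e_0\,(0,\beta'),\qquad\Sigma=\operatorname{diag}(1-\beta'S\beta,\ S).$$
Both models lie in $\mathcal V$. Their autocovariances are $\Gamma_0=\operatorname{diag}(1,S)$, $\Gamma_1=be_0e_1'$, and $\Gamma_h=0$ for $h\ge2$. The eigenvalues in condition 1 lie in $[3/4-b,5/4+b]$, so that condition holds.

All these matrices are tridiagonal, and the two models differ only on the edge $\{k,k+1\}$. A closed walk from 0 needs $2k+2$ steps to use this edge. The models are therefore $k$-matched.

The degree is
$$\|\beta\|^2=b^2\sum_{j\ge0}(j+1)8^{-j}(A^j)_{11}.$$
Deleting the edge removes closed walks from 1, including one of length $2k$, and adds none. The degrees thus differ by at least $b^264^{-k}$. Apply (S.7) with the largest $k$ such that $b^264^{-k}>2\varepsilon$.

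*Part (c).* By (S.7), it suffices to find, for every $k$, two $k$-matched models with $\Sigma=I$ and different degrees.

*Step 1: an algebraic obstruction.* Let $s=4k^2+3$. Consider real polynomials in non-commuting letters $\mathsf a,\mathsf b$, subject only to $\mathsf a^s=\mathsf b^s=0$. The words with no run of $s$ equal letters form a basis. Define
$$\mathsf g_h=\sum_{i,j\ge0,\ i-j=h}\mathsf a^i\mathsf b^j,\qquad h\in\mathbb Z.$$
If $\Phi^s=0$ and $\Sigma=I$, substituting $\Phi$ for $\mathsf a$ and $\Phi'$ for $\mathsf b$ turns $\mathsf g_h$ into $\Gamma_h$. We claim that there is no identity
$$\mathsf{ab}+\mathsf{ba}=u_0+u_1(\mathsf a+\mathsf b)+\sum_{j=1}^k\ \sum_{h\in\mathbb Z^j}m_j(h)\,\mathsf g_{h_1}\cdots\mathsf g_{h_j} \tag{S.8}$$
with real coefficients.

Suppose there is one. For $h\in\mathbb Z^j$, consider the word
$$w(h)=\prod_{i=1}^j\mathsf a^{h_i^++2}\,\mathsf b^{h_i^-+2},$$
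where $h_i^\pm$ are the positive and negative parts of $h_i$. It has length $\|h\|_1+4j$, and is a basis word when $\|h\|_1\le4k^2$.

If $w(h)$ occurs in $\mathsf g_{\tilde h_1}\cdots\mathsf g_{\tilde h_l}$, each of its $j-1$ subwords $\mathsf{ba}$ must straddle a boundary between factors. Hence $l\ge j$. If $l=j$, the factorisation is forced, so $\tilde h=h$ and the word has coefficient one. In every case, $\|\tilde h\|_1\le\|h\|_1+4j$.

We now show, by downward induction on $j$, that $m_j(h)=0$ whenever $\|h\|_1\le4kj$. Compare the coefficients of $w(h)$ in (S.8). The word has length at least four, so only the double sum contributes. Terms with $l>j$ have $\|\tilde h\|_1\le4kl$ and vanish by induction. This leaves $m_j(h)=0$.

The word $\mathsf{ab}$ can occur on the right of (S.8) only in terms with $\|h\|_1\le2$, and all of these vanish. It has coefficient one on the left. This proves the claim.

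*Step 2: a finite network.* For each basis word $w=w_l\cdots w_1$ of length $l\le2sk$, including the empty word, take a separate path $v_0,\dots,v_l$. Put $\Phi_{v_i,v_{i-1}}=\rho/20$ if $w_i=\mathsf a$, and $\Phi_{v_{i-1},v_i}=\rho/20$ if $w_i=\mathsf b$. All other entries are zero. Then $\Phi^s=0$ and $\|\Phi\|\le\rho/10$. Hence $(\Phi,I)\in\mathcal V$, and condition 1 holds with eigenvalues in $[1.1^{-2},0.9^{-2}]$.

Let $x$ be the normalised indicator of the initial vertices. A non-zero combination of these words, evaluated at $(\Phi,\Phi')$, cannot annihilate $x$. To see this, take a longest word $w$ in the combination. Among words of at most that length, only $w$ carries the initial vertex of the path of $w$ to its final vertex.

*Step 3: the matched pair.* Let $\mathcal E$ be the span of $x$, of $(\Phi+\Phi')x$, and of all $\Gamma_{h_1}\cdots\Gamma_{h_j}x$ with $j\le k$. All words involved have length at most $2sk$. By Steps 1 and 2, $(\Phi\Phi'+\Phi'\Phi)x\notin\mathcal E$. Choose a unit vector $\xi\perp\mathcal E$ with $\xi'(\Phi\Phi'+\Phi'\Phi)x\ne0$, and put $e_\pm=(x\pm\xi)/\sqrt2$. These are unit vectors, and for every matrix $B$,
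$$e_+'Be_+-e_-'Be_-=\xi'(B+B')x.$$
The right side vanishes for $B=\Phi$. It also vanishes for every product of at most $k$ autocovariances, since the transpose is another such product. It does not vanish for $B=\Phi\Phi'+\Phi'\Phi$.

Write $(\Phi,I)$ in two orthonormal bases, one starting with $e_+$ and the other with $e_-$. The resulting models have identity noise covariance, are $k$-matched, and have different degrees. Taking $k\ge1/\gamma$ in (S.7) proves (c). ∎
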